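# The Minibatch Error Floor of Adam in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed decay parameters, ADAM only reaches a neighborhood of stationarity. Zaheer et al. (2018) bounded the resulting floor on the squared gradient norm by $O(1/b)$ for minibatch size $b$, without momentum and under a condition tying $\beta_2$ to $\epsilon$. We keep their assumptions on the problem, allow momentum, and remove that condition. Throughout their parameter range we determine the worst-case floor up to an absolute constant, jointly in the minibatch size, dimension, variance, gradient bound, $\beta_2$ and $\epsilon$. For arbitrary $\epsilon$ we determine it up to a factor $\log^2(e/(1-\beta_2))$, unless the variance is very small. As $b$ grows, the floor decays first as $1/b$, then as $1/b^2$, and finally as $1/b^3$. Hence accuracy $\delta$ is reached with $O(1/\delta^2)$ gradient evaluations and minibatches of size $\Theta(\delta^{-1/3})$ instead of $\Theta(1/\delta)$, and the exponent $1/3$ is optimal. The upper bound also holds for YOGI without momentum.

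## 1 Introduction

This paper concerns the minimization of an expected loss,

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{s\sim\mathbb P}[\ell(x,s)],\tag{1}$$

where $\ell$ is smooth in $x$ but need not be convex. ADAM [2] divides a moving average of stochastic gradients by the root of a moving average of their squares. The same samples enter both averages, so the update is biased. The bias can prevent convergence however small the learning rate is [3].

Zaheer et al. [1] showed that large minibatches control this effect, both for ADAM without momentum and for their method YOGI. Their bound has a floor proportional to the minibatch variance $\sigma^2/b$. However, averaging also makes the noise more symmetric, and symmetric noise cannot reverse the expected direction of an update. We quantify this second effect and show that the resulting guarantee is sharp.

**Contributions.**

- We prove a finite-time nonconvex bound for ADAM for all $\beta_1\le\beta_2$ and $\epsilon>0$ (Theorem 1). In the setting of [1], it lowers the floor by a factor of order $b^2/(1-\beta_2)$.
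- We give a matching lower bound, valid for every number of iterations and all constant learning rates below any prescribed value (Theorem 2).
- We extend the upper bound to the discontinuous update of YOGI (Theorem 3).

**Related Work.** ADAM attains SGD-like rates when $\beta_2$ approaches one with the horizon [5, 6, 8], or when $\beta_1$ does [9]. For fixed decay parameters, the nonconvex analyses [5, 6, 7] leave a residual. Several of these works make weaker assumptions than we do. To our knowledge, none proves cubic decay in $b$ or a matching lower bound on that residual.

The closest results require more structure. Dereich and Jentzen [10] introduced the *Adam vector field*, which our lower bound uses. For strongly convex problems with bounded iterates, Dereich et al. [11] obtain a squared error of order $(1-\beta_2)^2/b^2$ for large $b$, and identify asymmetric noise as its cause. Dereich and Jentzen [12] prove a residual of order $(1-\beta_2)^2$ for RMSPROP, uniformly in $\epsilon$, under Polyak–Łojasiewicz and noise nondegeneracy conditions. We need none of these conditions. The skewed two-point noise in our construction comes from [3], and the bias caused by rare gradients is also studied in [13].

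**Notation.** Operations on vectors act coordinatewise. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set

$$\lambda=1-\beta_2,\qquad \Delta=f(x_1)-\inf f,\qquad \omega=1+\frac{\lambda G^2}{b\epsilon^2}.$$

## 2 Preliminaries

We adopt the assumptions of [1]. The function $f$ is bounded below, and for all $x,y,s,i$,

$$\|\nabla\ell(x,s)-\nabla\ell(y,s)\|\le L\|x-y\|,\qquad |\partial_i\ell(x,s)|\le G,\qquad \mathbb E\|\nabla\ell(x,s)-\nabla f(x)\|^2\le\sigma^2.\tag{2}$$

Without loss of generality, $0<\sigma^2\le dG^2$. For a minibatch $S$ of $b$ independent samples, $g(x,S)$ denotes the average of their gradients at $x$. The output $x_{\rm out}$ is drawn uniformly from $x_1,\dots,x_T$.

**Definition 1.** *The output is $\delta$-accurate if $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\delta$. The stochastic first-order (SFO) complexity of the run is $bT$.*

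SGD achieves SFO complexity $O(1/\delta^2)$ [4]. For ADAM with $\beta_1=0$, $\lambda\le\epsilon^2/(16G^2)$ and learning rate $\eta\le\epsilon/(2L)$, the proof of [1, Theorem 1] gives

$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le 2(\sqrt{\beta_2}G+\epsilon)\left[\frac{\Delta}{\eta T}+\frac{\sigma^2}{\epsilon^2b}\Big(\frac{L\eta}{2}+\sqrt\lambda\,G\Big)\right].\tag{3}$$

By the *floor* of such a bound we mean the part that remains as $\eta\to0$ and $\eta T\to\infty$.

## 3 Algorithms

Both methods start from $m_0=v_0=0$, draw independent minibatches $S_t$, and set

$$g_t=g(x_t,S_t),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad x_{t+1}=x_t-\eta\,\frac{m_t}{\sqrt{v_t}+\epsilon}.$$

They differ in the recursion for $v_t$. As in [1], there is no debiasing step. Proofs are in the Appendix.

### 3.1 Adam

ADAM uses $v_t=\beta_2v_{t-1}+\lambda g_t^2$. Throughout, $0<\beta_2<1$, $0\le\beta_1\le\beta_2$ and $\epsilon>0$. The floor will be $(G+\epsilon)R$, where

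$$R=\min\left\{\frac{\lambda^2G^2\sigma^2}{\epsilon^3b^3},\ \ \frac{\lambda\sigma^4}{\epsilon^3b^2},\ \ \frac{d\lambda^2G^2}{\epsilon b^2},\ \ \frac{d\lambda G}{b}\right\}.$$

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds under (2). If $\eta\le c_0\epsilon(1-\beta_1)^{3/2}/L$ and $T\ge1/(1-\beta_1)$, then for every $b\ge1$, ADAM satisfies*

$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le C(G+\epsilon)\left[\frac{\Delta}{\eta T}+\frac{\omega^2\sigma^2}{\epsilon^2b}\left(\frac{L\eta}{(1-\beta_1)^{3/2}}+\frac{\sqrt\lambda\,G}{bT}\right)+R\right].\tag{4}$$

Under the hypotheses of (3) we have $\omega\le17/16$. The persistent term $\sqrt\lambda G\sigma^2/(\epsilon^2b)$ of (3) is divided by $bT$ in (4), and $R$ is at most $\lambda/(4b^2)$ times that term. Nothing is lost through $c_0$: under those hypotheses, if $\eta\ge c_0\epsilon/L$, then (3) already implies (4).

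The next result shows that the new floor is attained.

**Theorem 2.** *Fix $d,b,G,L,\sigma,\epsilon$, $\beta_1\le\beta_2$ and any $\bar\eta>0$. There are a problem satisfying (2), with $f$ attaining its minimum, and a point $x_1$ such that the following holds for ADAM, for all $\eta\in(0,\bar\eta]$ and all $T\ge1$.*

*(i) If $b\ge\sqrt\lambda G/\epsilon$, then $\mathbb E\|\nabla f(x_{\rm out})\|^2\ge c(G+\epsilon)R$.*

*(ii) If $b<\sqrt\lambda G/\epsilon$ and $\sigma^2\ge d\lambda G^2/b$, then $\mathbb E\|\nabla f(x_{\rm out})\|^2\ge c(G+\epsilon)R/\log^2(e/\lambda)$.*

Case (i) contains every choice of $\beta_2,\epsilon,b$ allowed in [1]. Taking $\sigma^2=dG^2$, so that the variance assumption is redundant, gives a simple picture.

**Corollary 1.** *For $\sigma^2=dG^2$ and $\epsilon\le G$, the worst-case floor of ADAM has the following order. Each entry is tight up to $C\log^2(e/\lambda)$, and up to $C$ when $b\ge\sqrt\lambda G/\epsilon$.*

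| Minibatch size | Floor |
|---|---|
| $b\le\lambda G/\epsilon$ | $d\lambda G^2/b$ |
| $\lambda G/\epsilon\le b\le G^2/\epsilon^2$ | $d\lambda^2G^3/(\epsilon b^2)$ |
| $b\ge G^2/\epsilon^2$ | $d\lambda^2G^5/(\epsilon^3b^3)$ |

When only $b,\eta,T$ vary, (4) is $O(1/(\eta T)+\eta/b+1/b^3)$. Balancing these terms gives the following.

**Corollary 2.** *Fix $\beta_1\le\beta_2$ and $\epsilon$. With $b=\Theta(T^{1/5})$ and $\eta=\Theta(T^{-2/5})$, ADAM has $\mathbb E\|\nabla f(x_{\rm out})\|^2=O(T^{-3/5})$. It is therefore $\delta$-accurate with $b=\Theta(\delta^{-1/3})$ and SFO complexity $O(1/\delta^2)$. Conversely, if a minibatch size $b$ permits $\delta$-accuracy on every problem satisfying (2), for some problem-dependent $\eta\le\bar\eta$ and $T$, then $b=\Omega(\delta^{-1/3})$.*

### 3.2 Yogi

YOGI [1] uses $v_t=v_{t-1}-\lambda\,\mathrm{sign}(v_{t-1}-g_t^2)\,g_t^2$. Its step is discontinuous in $g_t$. Our one-step estimate needs only a bound on the variation of the step, so it still applies.

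**Theorem 3.** *Under (2), let $\beta_1=0$, $\beta_2\in[1/2,1)$, $\epsilon>0$ and $\eta\le c_0\epsilon/L$. Then YOGI satisfies (4) for all $b,T\ge1$.*

**Corollary 3.** *With these parameters, YOGI reaches $\delta$-accuracy with $b=\Theta(\delta^{-1/3})$ and SFO complexity $O(1/\delta^2)$.*

**Discussion about Theoretical Results.** The prefactor $G+\epsilon$ might seem to come from a crude bound on $v_t$, but Theorem 2 shows that it is necessary. In the hard problem, the bias carries the iterate up a long, gentle slope, after which it descends a short slope with gradient of order $G$. The descents dominate the average squared gradient. The floor can therefore be much larger than the squared bias near a minimizer. Theorem 2(ii) also shows that the $\epsilon$-uniform residual $O(\lambda^2)$ of [12] does not extend to all problems satisfying (2).

## 4 Discussion

Our sharpness claims concern the floor. The other terms in (4) grow polynomially in $1/\epsilon$, and we do not claim that they are optimal. As in [3], the hard problem depends on the hyperparameters, and its initial gap $\Delta$ may be large.

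We leave open the logarithmic gap in Theorem 2(ii), and tightness when both $b<\sqrt\lambda G/\epsilon$ and $\sigma^2<d\lambda G^2/b$. For YOGI we prove neither a lower bound nor a result with momentum.

# Appendix

Throughout, write

$$h=G/b,\qquad u=\sqrt\lambda\,h,\qquad u_0=\min\{u,\epsilon\},\qquad w_k=(1-\beta_1)\beta_1^k\quad(k\ge0).$$

Geometric series and $\beta_1\le\beta_2$ give

$$\sum_kw_k\beta_2^{-k/2}\le2,\qquad \sum_kw_k\beta_2^k\ge\tfrac12,\qquad \sum_kw_kk^3\le\frac{6}{(1-\beta_1)^3}.\tag{5}$$

The three lemmas used below are stated and proved in Appendix D.

## A Proof of Theorem 1

Let $U_t=m_t/(\sqrt{v_t}+\epsilon)$ and $p_{t,k}=g_t/(\sqrt{v_{t+k}}+\epsilon)$, so that $U_t=\sum_{k<t}w_kp_{t-k,k}$. Let $\sum^*$ denote the sum over $t\ge1$, $k\ge0$, $t+k\le T$, with weight $w_k$. Define

$$N=\sum\nolimits^*\mathbb E\|p_{t,k}\|^2,\qquad V=\frac{T\sigma^2}{b\epsilon^2},\qquad \Lambda=\frac{L\eta}{(1-\beta_1)^{3/2}}.$$

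Jensen's inequality gives $\sum_{t\le T}\mathbb E\|U_t\|^2\le N$. By smoothness and telescoping,

$$\sum\nolimits^*\mathbb E\langle\nabla f(x_{t+k}),p_{t,k}\rangle\le\frac\Delta\eta+\frac{L\eta}2N.\tag{6}$$

**Step 1: freezing the iterate.** Fix $(t,k)$. Write $p=p_{t,k}$, $\mu=\nabla f(x_t)$ and $\hat g_j=g(x_t,S_{t+j})$. Define the vectors

$$\hat v=\beta_2^kv_t+\lambda\sum_{j=1}^k\beta_2^{k-j}\hat g_j^2,\qquad \hat p=\frac{g_t}{\sqrt{\hat v}+\epsilon},$$

$$e=\Big(\sum_{j=1}^k(g_{t+j}-\hat g_j)^2\Big)^{1/2},\qquad n=\frac{|g_t-\mu|+|\hat g_k-\mu|}{\epsilon}.$$

For $k=0$ we have $\hat p=p$. For $k\ge1$ we have $|\sqrt{v_{t+k}}-\sqrt{\hat v}|\le\sqrt\lambda\,e$ and $\sqrt\lambda|\hat g_k|\le\sqrt{\hat v}$. Thus $\rho=|(\sqrt{v_{t+k}}+\epsilon)^{-1}-(\sqrt{\hat v}+\epsilon)^{-1}|$ satisfies

$$\rho\le\min\Big\{\frac1\epsilon,\frac{\sqrt\lambda\,e}{\epsilon^2}\Big\},\qquad |\hat g_k|\rho\le\frac{e}{\sqrt{v_{t+k}}+\epsilon}.$$

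Both $|g_t|$ and $|\mu|$ are at most $|\hat g_k|+\epsilon n$. Since $|p-\hat p|=|g_t|\rho$, it follows that

$$|p-\hat p|\le e/\epsilon+n,\qquad |\mu|\,|p-\hat p|\le e\,\big(|p|+n+\sqrt\lambda\,n^2\big).\tag{7}$$

Both $\|e\|^2$ and $\|\nabla f(x_{t+k})-\mu\|^2$ are at most $L^2\eta^2k^2\sum_{j<k}\|U_{t+j}\|^2$. By (5), applying $\sum^*\mathbb E$ to either gives at most $6\Lambda^2N$.

Each coordinate of $g_t$ has conditional variance at most $G^2/b$, and these variances sum to at most $\sigma^2/b$. With the fourth-moment bound (14), this gives

$$\sum\nolimits^*\mathbb E\|n\|^2\le4V,\qquad \lambda\sum\nolimits^*\mathbb E\|n^2\|^2\le C\omega V.$$

Now (6), (7) and Cauchy–Schwarz yield

$$\sum\nolimits^*\mathbb E\langle\mu,\hat p\rangle\le\frac\Delta\eta+C\Lambda(N+\omega V),\qquad N\le3\sum\nolimits^*\mathbb E\|\hat p\|^2+\frac{18\Lambda^2}{\epsilon^2}N+12V.\tag{8}$$

**Step 2: the one-step estimate.** Condition on all minibatches except $S_t$. In each coordinate, $\hat v=a^2+\kappa g_t^2$, where $\kappa=\lambda\beta_2^k$ and $a$ is fixed, with

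$$\beta_2^{k+1}v_{t-1}\le a^2\le G^2.$$

Apply Lemma 1, and let $\Gamma_i,\theta_i,X_i$ be its quantities for coordinate $i$ and the pair $(t,k)$. Put

$$A=\sum\nolimits^*\sum_i\mathbb E\,\Gamma_i,\qquad \mathcal E=\sum\nolimits^*\sum_i\mathbb E\min\big\{\theta_i^2/\epsilon,\ \theta_i(1+\sqrt{X_i})\big\}.$$

If $\Lambda\le\epsilon/6$, the second part of (8) gives $N\le C(A/\epsilon+V)$. The first part gives

$$cA\le\Delta/\eta+C\Lambda(N+\omega V)+C\mathcal E.\tag{9}$$

**Step 3: the accumulated bias.** We use $X_{t,i},Y_{t,i},Q,W$ from Lemma 2, and write $\tau_i=\tau_i(x_t)$. We have $\theta_i=0$ unless $|\mu_i|<4\tau_i$. In that case $\gamma_i=|g_i|$ in Lemma 2. The lower bound on $a^2$, the definition of $u_0$, and (15) then give

$$X_i\le2\beta_2^{-k}X_{t,i},\qquad \frac{\tau_i^2}{(a+\sqrt\kappa(\tau_i+h))^2}\le C\beta_2^{-k}Y_{t,i}.$$

Using also $X_{t,i}\le Y_{t,i}$, we obtain

$$\theta_i^2\le C\lambda u^2X_{t,i}Y_{t,i},\qquad \theta_i^2\le\frac{\lambda\tau_i^4}{\epsilon^2},\qquad \theta_i(1+\sqrt{X_i})\le C\beta_2^{-k/2}\lambda h\,(1+X_{t,i}Y_{t,i}).$$

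Therefore, by (5),

$$\mathcal E\le C\min\Big\{\frac{\lambda u^2Q}{\epsilon},\ \frac{T\lambda\sigma^4}{\epsilon^3b^2},\ \lambda h(dT+Q)\Big\}.$$

Insert Lemma 2. The first expression produces the first and third entries of $R$, and the second expression is $T$ times its second entry. The last expression produces the fourth entry. It is needed only when the fourth entry is smaller than the third, that is, when $h<u^2/\epsilon$. In all cases,

$$\mathcal E\le CTR+\frac{Cu^2W}{u_0\epsilon^2}\le CTR+\frac{C\sqrt\omega\,u\sigma^2}{\epsilon^2b}+CL\eta(\omega^2V+N).\tag{10}$$

The last step uses $u/\epsilon\le u/u_0\le\sqrt\omega$ and the AM–GM inequality.

**Step 4: conclusion.** Substitute (10) and $N\le C(A/\epsilon+V)$ into (9). For $c_0$ small enough, the term $C\Lambda A/\epsilon$ is absorbed on the left. Hence

$$A\le C\Big[\frac\Delta\eta+\omega^2\Lambda V+\frac{\omega^2u\sigma^2}{\epsilon^2b}+TR\Big].$$

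By Lemma 1,

$$(3G+\epsilon)A\ge\sum_{t\le T}(1-\beta_1^{T-t+1})\,\mathbb E\|\nabla f(x_t)\|^2.$$

Apply these two inequalities with horizon $2T$. The first $T$ weights are then at least $1-\beta_1^T\ge1/2$, and (4) follows. ∎

## B Proof of Theorem 2

**Step 1: noise that drives ADAM uphill.** Let $H=G/(4b)$ and $\xi_k=H(B_k-bp)$, where the $B_k\sim\mathrm{Bin}(b,p)$ are independent and $p$ satisfies the hypotheses of Lemma 3. Let $\tau^2=\operatorname{Var}\xi_k$. The Adam vector field [10] at a constant gradient $\mu$ is the continuous function

$$F(\mu)=\mathbb E\,\frac{\sum_{k\ge0}w_k(\mu+\xi_k)}{\sqrt v+\epsilon},\qquad v=\lambda\sum_{k\ge0}\beta_2^k(\mu+\xi_k)^2.$$

Given $(\xi_j)_{j\ne k}$, its $k$-th term is $w_k\mathbb E\varphi_0(\mu+\xi_k)$, with $\kappa=\lambda\beta_2^k$ and a parameter $a=a_k$ satisfying $\mathbb Ea_k^2\le\mu^2+\tau^2$. Since $\varphi_0$ is increasing, Lemma 3 gives $F(\mu)<0$ for $\mu\le0$.

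We now choose $p$, a slope $\mu_0\in(0,G/4]$ and a number $n\le d$ of active coordinates such that

$$nb\tau^2\le\sigma^2,\qquad F(\mu)\le-\frac{c\mu_0}{\epsilon+\mu_0}\quad\text{for }0\le\mu\le\mu_0.\tag{11}$$

*Suppose $u<256\epsilon$.* This includes case (i). Set

$$\sigma_1^2=\min\{\sigma^2,G^2,b\epsilon^2\},\qquad p_0=\frac{\sigma_1^2}{4G^2},\qquad n=\min\{d,\lfloor\sigma^2/\sigma_1^2\rfloor\}.$$

Take $p=\lfloor bp_0\rfloor/b$ if $bp_0\ge1$, and $p=p_0/2$ otherwise. Then $c\sigma_1^2\le b\tau^2\le\sigma_1^2$, and in particular $\tau\le\epsilon$.

For $0\le\mu\le\tau$, combine $\varphi_0'\le1/\epsilon$, Lemma 3, Jensen's inequality in $a_k$, and (5). This gives

$$F(\mu)\le\frac\mu\epsilon-\frac{2\mu_0}\epsilon,\qquad\text{where }\ \mu_0:=\frac{c_1\lambda H\tau^2}{\epsilon(\tau+\sqrt\lambda H)}$$

and $c_1\le1$ is an absolute constant. As $\mu_0\le\min\{\tau,H\}$, (11) holds. Moreover, $\mu_0^2\ge c\lambda\tau^2\min\{u^2,\tau^2\}/\epsilon^2$. Using $\sigma^2\le dG^2$, $u^2\le G^2/b$ and $u<256\epsilon$, we get

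$$\frac{n\mu_0^2}{\epsilon+\mu_0}\ge\frac{c\lambda}{\epsilon^3}\min\Big\{\frac{\sigma^2}b,d\epsilon^2\Big\}\min\Big\{u^2,\frac{\sigma^2}b\Big\}\ge cR.\tag{12}$$

*Suppose $u\ge256\epsilon$ and $\sigma^2\ge d\lambda G^2/b$.* Set

$$K=\lceil80\lambda^{-1}\log(e/\lambda)\rceil,\qquad bp=\frac1{2K},\qquad \mu_0=\frac H{4K},\qquad n=d.$$

Then $nb\tau^2\le\sigma^2$, $\beta_2^K\le K^{-2}$ and $5\mu_0+\epsilon\le\sqrt\lambda H/32$.

For $\mu\in[0,\mu_0]$, write $\mu+\xi_k=HB_k-\nu$ with $\nu\in[\mu_0,2\mu_0]$. If $B_k\ge1$, then $\sqrt v\ge\sqrt{\lambda\beta_2^k}\,HB_k/2$. By (5), the terms $HB_k$ therefore contribute at most $4bp/\sqrt\lambda=8\mu_0/(\sqrt\lambda H)$ to $F(\mu)$.

The event $B_0=\dots=B_{K-1}=0$ has probability at least $1/2$. Conditionally on it, $v$ has mean at most $\nu^2+\beta_2^KH^2\le20\mu_0^2$. Jensen's inequality gives

$$F(\mu)\le-\frac{\mu_0}{2(5\mu_0+\epsilon)}+\frac{8\mu_0}{\sqrt\lambda H}\le-\frac{\mu_0}{4(5\mu_0+\epsilon)}.$$

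Thus (11) holds. Since $\mu_0\ge c\lambda h/\log(e/\lambda)$, we also have

$$\frac{n\mu_0^2}{\epsilon+\mu_0}\ge\frac{cR}{\log^2(e/\lambda)}.\tag{13}$$

**Step 2: a periodic objective.** On $[-3G/4,\mu_0]$, the function $F$ is continuous and negative, and so is bounded away from zero. For a periodic function $q$ with values in this interval, define

$$M(q)=\int\frac{q^2}{|F(q)|}\bigg/\int\frac1{|F(q)|},$$

where both integrals run over one period.

Let one period of $q_0$ consist of the value $\mu_0$ on an interval of length $1/\mu_0$, followed by $-3G/4$ on an interval of length $4/(3G)$. Then $q_0$ has mean zero. By (11), the first interval contributes $t_1\le C(\epsilon+\mu_0)/\mu_0^2$ to the denominator.

At $\mu=-3G/4$, all gradients lie in $[-G,-G/2]$, so $|F(\mu)|\le G/(G/2+\epsilon)$. The second interval thus contributes $t_2\ge c(G+\epsilon)/G^2$. Since $(G+\epsilon)\mu_0^2/(\epsilon+\mu_0)\le G^2$,

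$$M(q_0)\ge\frac{9G^2}{16}\,\frac{t_2}{t_1+t_2}\ge c(G+\epsilon)\frac{\mu_0^2}{\epsilon+\mu_0}.$$

Mollify $q_0$ with a sufficiently narrow kernel. By dominated convergence, the result $q$ is smooth, periodic, of mean zero, and satisfies $M:=M(q)\ge M(q_0)/2$. With independent $s_i\sim\mathrm{Bernoulli}(p)$, define

$$\ell(x,s)=\sum_{i=1}^n\Big[\int_0^{x_i}q(y/D)\,dy+\frac G4(s_i-p)x_i\Big].$$

For $D\ge\|q'\|_\infty/L$ this satisfies (2). The function $f$ is periodic, so it attains its minimum.

**Step 3: averaging along the trajectory.** We use a test-function argument of the kind standard in stochastic approximation [16]. Fix an active coordinate. Write $y_t=x_{t,i}/D$ and $\alpha=\eta/D$, so that $y_{t+1}=y_t-\alpha U_t$ with $|U_t|\le G/\epsilon$.

The continuous function $J=(q^2-M)/F(q)$ has mean zero, so it has a periodic antiderivative $\Phi$. Choose $y_1$ to maximize $\Phi$. Then $J(y_1)=0$ and $q(y_1)^2=M$. We claim that

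$$\sup_t\big|\mathbb E[J(y_t)U_t]-\mathbb E[q(y_t)^2-M]\big|\to0\qquad\text{as }\alpha\to0.$$

Fix an integer $m$. For $t\le m$, both expectations tend to zero because $|y_t-y_1|\le m\alpha G/\epsilon$.

For $t>m$, condition on the minibatches before time $t-m$. Replacing $q(y_j)$ by $q(y_{t-m})$ for $t-m\le j\le t$ changes $m_t$ and $\sqrt{v_t}$ by $O(m\alpha)$. Older gradients affect these quantities, and their counterparts in $F$, by $O(\beta_2^{m/2})$. So the conditional mean of $U_t$ is

$$F(q(y_{t-m}))+O(m\alpha+\beta_2^{m/2}),$$

with constants independent of $t,m,\alpha$. The functions $J$ and $q$ are uniformly continuous. Letting $\alpha\to0$ and then $m\to\infty$ proves the claim.

Uniform continuity also gives $\Phi(y_t)-\Phi(y_{t+1})=\alpha\,(J(y_t)U_t+o(1))$. Therefore, uniformly in $T$,

$$0\le\frac{\Phi(y_1)-\mathbb E\Phi(y_{T+1})}{\alpha T}=\frac1T\sum_{t=1}^T\mathbb E\,q(y_t)^2-M+o(1).$$

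Choose $D$ so large that the $o(1)$ term is at most $M/2$ whenever $\alpha\le\bar\eta/D$. Summing over the active coordinates gives $\mathbb E\|\nabla f(x_{\rm out})\|^2\ge nM/2$. Now apply (12) or (13). ∎

## C Proof of Theorem 3

Since $\beta_1=0$, only the terms $k=0$ occur in Appendix A, and no freezing is needed. We check the remaining places where the recursion for $v_t$ is used.

In each coordinate, $v_t=r(g_t)^2$ for the second choice of $r$ in Lemma 1, with $\kappa=\lambda\le1/2$ and $a^2=v_{t-1}\ge\beta_2v_{t-1}$. We have $a^2\le2G^2$, because $v_t$ increases only when $v_{t-1}<g_t^2\le G^2$, and then by at most $G^2$.

It remains to verify the hypothesis of Lemma 2. If $g_t^2>v_{t-1}$, then $v_t=v_{t-1}+\lambda g_t^2$ and the hypothesis is immediate. Otherwise,

$$v_t\ge\beta_2v_{t-1}\ge\beta_2(\beta_2v_{t-1}+\lambda g_t^2).$$

The proof in Appendix A now applies unchanged. ∎

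## D Auxiliary Lemmas

Let $g$ be the average of $b$ i.i.d. variables in $[-G,G]$, with mean $\mu$ and variance $\tau^2$. Put $\xi=g-\mu$. Its independent centered summands are bounded by $2h$, so

$$\mathbb E\xi^4\le3\tau^4+4h^2\tau^2.\tag{14}$$

If $|\mu|<4\tau$, then $\tau^2\le\mathbb Eg^2\le17\tau^2$ and $\mathbb Eg^4\le C\tau^2(\tau^2+h^2)$. In that case Cauchy–Schwarz gives, for $z,\kappa>0$,

$$\mathbb E\frac{g^2}{z+\kappa g^2}\ge\frac{(\mathbb Eg^2)^2}{z\,\mathbb Eg^2+\kappa\,\mathbb Eg^4}\ge\frac{c\tau^2}{z+\kappa(\tau^2+h^2)}.\tag{15}$$

We use one external result, Osipov's nonuniform Berry–Esseen inequality [14, Chapter V]. If $\zeta_j$ are i.i.d. with mean zero, variance one and finite fourth moment, and $Z_0$ is standard normal, then for all real $y$,

$$\Big|\Pr\Big(b^{-1/2}\sum_{j\le b}\zeta_j\le y\Big)-\Pr(Z_0\le y)\Big|\le\frac{C}{(1+|y|)^4}\Big(\frac{\mathbb E|\zeta_1|^3}{\sqrt b}+\frac{\mathbb E\zeta_1^4}{b}\Big).\tag{16}$$

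For $a\ge0$ and $0<\kappa\le1$, define

$$r_0(y)=\sqrt{a^2+\kappa y^2},\qquad \varphi_0(y)=\frac{y}{r_0(y)+\epsilon}.$$

The function $\varphi_0$ is odd, $0<\varphi_0'\le1/\epsilon$, and $\varphi_0(y)/y$ decreases for $y>0$.

**Lemma 1.** *Let $0\le a\le2G$. Let either $r=r_0$, or $r(y)^2=a^2+\kappa\,\mathrm{sign}(y^2-a^2)y^2$ with $\kappa\le1/2$. Put $\varphi(y)=y/(r(y)+\epsilon)$ and*

$$X=\mathbb E\frac{g^2}{a^2+\epsilon^2+\kappa g^2},\qquad \theta=\mathbf 1_{\{|\mu|<4\tau\}}\min\Big\{\frac{\kappa h\tau\sqrt X}{a+\sqrt\kappa(\tau+h)},\ \frac{\sqrt\kappa\,\tau^2}{\epsilon}\Big\}.$$

*Let $\Gamma=\mu\varphi_0(\mu)$ if $|\mu|\ge4\tau$, and $\Gamma=\mu^2/(3G+\epsilon)$ otherwise. Then $\Gamma\ge\mu^2/(3G+\epsilon)$, and*

$$\mathbb E\varphi(g)^2\le C\Big(\frac\Gamma\epsilon+\frac{\tau^2}{\epsilon^2}\Big),\qquad \mu\,\mathbb E\varphi(g)\ge c\Gamma-C\min\Big\{\frac{\theta^2}\epsilon,\ \theta(1+\sqrt X)\Big\}.$$

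*Proof.* By symmetry, assume $\mu\ge0$. The first claim follows from $r_0(\mu)\le3G$. For both choices of $r$ we have $r_0/\sqrt3\le r\le r_0$. Hence $|\varphi(g)|\le\sqrt3(\varphi_0(\mu)+|\xi|/\epsilon)$, which gives the second claim. For the last claim we may assume $\mu>0$.

Suppose first that $\mu\ge4\tau$. With probability at least $3/4$ we have $g\ge\mu/2$, and then $\varphi(g)\ge\varphi_0(\mu)/2$. If $g<0$, then $|\xi|>\mu$ and

$$|\varphi(g)|\le\sqrt3\,\varphi_0(|\xi|)\le\sqrt3\,\varphi_0(\mu)\,\xi^2/\mu^2.$$

So $\mathbb E\varphi(g)\ge(3/8-\sqrt3/16)\varphi_0(\mu)\ge\varphi_0(\mu)/4$, as required.

Now let $\mu<4\tau$. It suffices to find $D\in[\epsilon,3G+\epsilon]$ with

$$\mathbb E\varphi(g)\ge(c\mu-C\theta)/D.\tag{17}$$

Indeed, Young's inequality then gives the bound with $\theta^2/\epsilon$. For the other bound, no error term is needed if $c\mu\ge2C\theta$. Otherwise $\mu=O(\theta)$, and we use $\Gamma\le\mu$ and $|\mathbb E\varphi(g)|\le\sqrt{3X}$.

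To prove (17), let $\psi(y)=\varphi(y)-y/(a+\epsilon)$. We have $|r^2-a^2|\le\kappa y^2$ and $r\ge c(a+\sqrt\kappa|y|)$, and $|r'|=\kappa|y|/r$ away from $\pm a$. Therefore

$$|\psi(y)|\le\frac{C\kappa|y|^3}{(a+\epsilon)(a+\sqrt\kappa|y|)(r_0(y)+\epsilon)},\qquad |\psi'(y)|\le\frac{C\kappa y^2}{(a+\epsilon)^2(a+\sqrt\kappa|y|)}.\tag{18}$$

Any jumps of $\psi$ occur at $\pm a$ and have total size at most $C\kappa a^2/(a+\epsilon)^2$. We also use, for any $l>0$,

$$\frac{|y|}{a+\sqrt\kappa|y|}\le\frac{l+|y|}{a+\sqrt\kappa\,l}.\tag{19}$$

*Case $\tau\le h$.* Take $D=a+\epsilon$. By (18), $D\,\mathbb E|\psi(g)|\le C\sqrt\kappa\,\tau^2/\epsilon$. By (19) with $l=h$ and Cauchy–Schwarz,

$$D\,\mathbb E|\psi(g)|\le\frac{C\kappa}{a+\sqrt\kappa h}\big(\mathbb E[(h+|g|)^2g^2]\big)^{1/2}\sqrt X\le\frac{C\kappa h\tau\sqrt X}{a+\sqrt\kappa h}.$$

Together these prove (17).

*Case $\tau>h$.* Take $D=a+\sqrt\kappa\tau+\epsilon$, and let $Z\sim\mathcal N(\mu,\tau^2)$ have density $\pi$. For $y\ge0$,

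$$\pi(y)-\pi(-y)=\frac{c}{\tau}\,e^{-(y^2+\mu^2)/(2\tau^2)}\sinh\frac{\mu y}{\tau^2}\ge0.$$

On $[0,\tau]$ this difference is at least $c\mu y/\tau^3$, and $\varphi(y)\ge y/D$. Since $\varphi$ is odd and nonnegative on $[0,\infty)$, we get $\mathbb E\varphi(Z)\ge c\mu/D$.

By (16) and $\mu<4\tau$, the laws of $g$ and $Z$ differ by at most $C(h/\tau)(1+|y|/\tau)^{-4}$ on any open or closed half-line with endpoint $y$. We deduce that

$$|\mathbb E\varphi(g)-\mathbb E\varphi(Z)|\le\frac{C\kappa h\tau^2}{(a+\sqrt\kappa\tau)D^2}.\tag{20}$$

If $\sqrt\kappa\tau>a+\epsilon$, note that $\varphi$ is bounded by $\sqrt{3/\kappa}$ and monotone between its jumps. Its total variation is thus at most $C/\sqrt\kappa$. The left side of (20) is then at most $Ch/(\sqrt\kappa\tau)$, which suffices.

Otherwise $D\le2(a+\epsilon)$. As $\mathbb Eg=\mathbb EZ$, we may replace $\varphi$ by $\psi$. Integration by parts, including the jumps, bounds the left side of (20) by

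$$\frac{C\kappa h}{\tau D^2}\left[\int\frac{y^2\,dy}{(a+\sqrt\kappa|y|)(1+|y|/\tau)^4}+\frac{a^2}{(1+a/\tau)^4}\right].$$

By (19) with $l=\tau$, the integral is at most $C\tau^3/(a+\sqrt\kappa\tau)$. The second term is at most $\tau^3/(a+\tau)$. This proves (20).

Finally, (15) gives $\tau/D\le C\sqrt X$. Together with $h<\tau$ and $D\ge\epsilon$, this shows that the right side of (20) is at most $C\theta/D$. Hence (17) holds. ∎

The next lemma uses a noise-dependent version of the logarithmic potential familiar from analyses of ADAGRAD and ADAM, such as [5]. Let $\tau_i(x)^2=\operatorname{Var}g_i(x,S)$, and define

$$\gamma_i(x,S)=\min\big\{|g_i(x,S)|,\ |g_i(x,S)-\partial_if(x)|+4\tau_i(x)\big\}.$$

With $z_{t,i}=\beta_2v_{t-1,i}+u_0^2$ and $\gamma=\gamma_i(x_t,S)$ for a fresh minibatch $S$, put

$$X_{t,i}=\mathbb E_S\frac{\gamma^2}{z_{t,i}+\epsilon^2+\lambda\gamma^2},\qquad Y_{t,i}=\mathbb E_S\frac{\gamma^2}{z_{t,i}+\lambda\gamma^2}.$$

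**Lemma 2.** *Suppose $v_t\ge\beta_2(\beta_2v_{t-1}+\lambda g_t^2)$ for all $t$. Then $Q=\sum_{t\le T}\sum_i\mathbb E[X_{t,i}Y_{t,i}]$ satisfies*

$$\lambda Q\le C\lambda T\min\Big\{d,\frac{\sigma^2}{b\epsilon^2}\Big\}+\frac{CW}{u_0\epsilon},\qquad W:=\frac{\sigma^2}b+\frac{L\sigma}{\sqrt b}\sum_{t\le T}\mathbb E\|x_{t+1}-x_t\|.$$

*Proof.* Fix a coordinate and drop its index. Since $\mathbb E_S\gamma^2\le25\tau^2$, we have $X_t\le\min\{Y_t,25\tau^2/\epsilon^2\}$, where $\tau=\tau(x_t)$. If $\lambda\ge1/2$, then $Y_t\le2$ and the claim follows by summation. Assume $\lambda<1/2$. Distinguishing $Y_t\ge25$ from $Y_t<25$ gives

$$X_t\le X_tY_t/25+25\min\{1,\tau^2/\epsilon^2\}.\tag{21}$$

Define

$$q(x,y)=\mathbb E_S\frac{\gamma(x,S)^2}{y+\epsilon^2+\lambda\gamma(x,S)^2},\qquad \Psi(x,z)=\int_z^\infty q(x,y)\,\frac{dy}y.$$

Then $q(x_t,z_t)=X_t$. In the variable $y$, the function $q$ is nonincreasing and $yq$ is nondecreasing. Consequently,

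$$\Psi(x_t,z_t)-\Psi(x_t,z_t+\lambda g_t^2)\ge X_t\,\frac{\lambda g_t^2}{z_t+\lambda g_t^2},$$

and for $z\ge z_t$,

$$\Psi(x_t,\beta_2^2z)-\Psi(x_t,z)\le(\beta_2^{-2}-1)\,q(x_t,z)\le8\lambda X_t.$$

The hypothesis gives $z_{t+1}\ge\beta_2^2(z_t+\lambda g_t^2)$. Take the expectation over $S_t$, and use $\gamma\le|g|$ and (21):

$$\mathbb E_{S_t}\Psi(x_t,z_{t+1})\le\Psi(x_t,z_t)-\frac\lambda2X_tY_t+C\lambda\min\{1,\tau^2/\epsilon^2\}.\tag{22}$$

It remains to move the first argument of $\Psi$. For $z\ge u_0^2$,

$$\int_z^\infty\frac{dy}{y(y+\epsilon^2)}\le\int_z^\infty\frac{dy}{2\epsilon y^{3/2}}\le\frac1{u_0\epsilon}.$$

Hence

$$0\le\Psi(x,z)\le\frac{25\tau(x)^2}{u_0\epsilon},\qquad |\Psi(x,z)-\Psi(x',z)|\le\frac{\mathbb E_S|\gamma(x,S)^2-\gamma(x',S)^2|}{u_0\epsilon}.$$

By (2), the vectors $g(\cdot,S)$, $\nabla f$ and $(\tau_i)_i$ are $L$-Lipschitz. For the last of these, use the triangle inequality for standard deviations. So $(\gamma_i(\cdot,S))_i$ is $6L$-Lipschitz. By Cauchy–Schwarz, replacing $x_t$ by $x_{t+1}$ changes the sum of the potentials over all coordinates by at most

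$$\frac{CL\sigma\|x_{t+1}-x_t\|}{\sqrt b\,u_0\epsilon}.$$

Summing (22) over coordinates and time completes the proof. ∎

The last lemma compares binomial probabilities at reflected points, in the spirit of Simmons' inequality [15].

**Lemma 3.** *Let $B\sim\mathrm{Bin}(b,p)$ with $0<p\le1/4$, where $bp$ is an integer or $bp\le1/2$. For $H>0$, let $\xi=H(B-bp)$ have variance $\tau^2$. Then*

$$\mathbb E\varphi_0(\xi)\le-\frac{c\kappa H\tau^2}{D(D+\epsilon)^2},\qquad D=a+\sqrt\kappa(\tau+H).$$

*Proof.* Let $B'\sim\mathrm{Bin}(b-1,p)$, and define

$$Y=H(B'+\tfrac12-bp),\qquad r_\pm=r_0(y\pm H/2),\qquad I(y)=\frac1{r_-+\epsilon}-\frac1{r_++\epsilon}.$$

Conditioning on one Bernoulli summand gives $\mathbb E[(B-bp)\chi(B)]=bp(1-p)\,\mathbb E[\chi(B'+1)-\chi(B')]$ for any function $\chi$. Thus

$$\mathbb E\varphi_0(\xi)=-\frac{\tau^2}H\,\mathbb EI(Y).$$

The function $I$ is odd. Since $r_+^2-r_-^2=2\kappa Hy$, for $y\ge0$ we have

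$$I(y)\ge\frac{\kappa Hy}{r_+(r_++\epsilon)^2}.$$

We claim that $\nu(y):=\Pr(Y=y)-\Pr(Y=-y)\ge0$ for all $y>0$. If $bp\le1/2$, this holds because $Y\ge0$.

If $bp=m$ is an integer, let $\rho_j=\Pr(B'=m+j)/\Pr(B'=m-1-j)$ for $0\le j<m$. Direct calculation gives

$$\rho_0=1,\qquad \frac{\rho_j}{\rho_{j-1}}=\frac{1-j^2/(b-m)^2}{1-j^2/m^2}\ge1.$$

This proves the claim.

The binomial moments give

$$\sum_{y>0}y\,\nu(y)=\mathbb EY=H(\tfrac12-p)\ge\frac H4,\qquad \sum_{y>0}y^3\nu(y)=\mathbb EY^3\le\frac52H\tau^2+\frac{H^3}8\le3H(\tau+H)^2.$$

The points $y>5(\tau+H)$ therefore contribute at most $3H/25$ to the first sum, and the remaining points contribute at least $H/8$. At those remaining points, $r_+\le6D$. It follows that

$$\mathbb EI(Y)=\sum_{y>0}I(y)\nu(y)\ge\frac{c\kappa H^2}{D(D+\epsilon)^2},$$

which proves the lemma. ∎
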